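# Towards a Simpler Analysis of the Value Difference Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rachlin, Kasif, Salzberg, and Aha (1994) proved that the memory-based classifier PEBLS learns, in the limit, every concept on a square grid that is bounded by the graph of a function. We give a simpler proof. Since PEBLS treats coordinates as symbols, the columns of the grid may be sorted by height. The concept is then bounded by a function along both axes, and the theorem follows from one line of substitutions. We also give a direct proof of the companion result that PEBLS is perfect whenever the simple Bayesian classifier is.

## 1 INTRODUCTION

A memory-based classifier labels an example by retrieving the most similar one it has stored. It might seem that such a classifier cannot err once it has stored the whole domain. However, PEBLS learns its distance function from the data, and two different examples can end up at distance zero. The question is then: for which concepts must such examples belong to the same class?

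Rachlin et al. (1994) gave two answers:

- concepts on a square grid that are separated from their complements by a function, and
- concepts on any finite domain that the simple Bayesian classifier learns perfectly.

The first result establishes the advantage of PEBLS over Bayes, and its proof is our main subject. In that result, the height of a column visibly determines all the labels in the column, and the work in the original proof goes into handling the rows. We remove that work by making the rows look like the columns.

Section 2 defines the classifiers and reviews earlier work. Section 3 gives a small concept on which Bayes fails and then proves both theorems from the definitions.

## 2 DESCRIPTIONS AND RELATED WORK

An example is a vector $p=(p_1,\dots,p_n)$ of symbolic feature values. The domain is finite, and each example in it has one class. As in Rachlin et al. (1994), learning *in the limit* means that the training set is the whole domain. All probabilities are frequencies in that set. Values of different features are regarded as different symbols.

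PEBLS (Cost & Salzberg, 1993) returns the class of a nearest stored example under MVDM, a modification of the value difference metric of Stanfill and Waltz (1986):

$$d(p,q)=\sum_{j=1}^{n}\sum_{C}\bigl|P(C\mid p_j)-P(C\mid q_j)\bigr|,$$

where $C$ ranges over the classes. In the limit $p$ itself is stored, so its nearest neighbors are the examples $q$ at distance zero. These are the examples satisfying

$$P(C\mid q_j)=P(C\mid p_j)\quad\text{for all } j \text{ and } C. \tag{1}$$

PEBLS therefore has 100% accuracy, however it breaks ties, provided that (1) forces $p$ and $q$ into the same class.

The simple Bayesian classifier (Duda & Hart, 1973) assigns $p$ to the nonempty class with the largest score

$$S_C(p)=P(C)\prod_{j=1}^{n}P(p_j\mid C).$$

We break ties by a fixed ordering of the classes. Rachlin et al. require the correct class to win strictly, which is a special case.

The closest earlier work is Section 5 of Rachlin et al. (1994), which contains the only proofs of the two theorems that we know. Kasif, Salzberg, Waltz, Rachlin, and Aha (1998) later developed a probabilistic framework for memory-based reasoning. We have seen only the abstract of that article, so our comparison is with the 1994 proofs. Lemaire and Clérot (2026) relate the outputs of the Bayesian classifier to other learned distances, built from log-likelihoods and log-odds.

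The device we use is classical. Sorting a binary table into a staircase, so that responses can be recovered from total scores, is the idea of scalogram analysis (Guttman, 1944). Reading a staircase by rows instead of columns is conjugation of a Ferrers diagram (see Andrews, 1976). The same shapes arise as the binary matrices determined by their row and column sums (Ryser, 1957). Our contribution is to apply this device to MVDM. No result from these works is assumed.

## 3 ANALYSIS

We take up three questions in turn:

- Can Bayes fail on a concept bounded by a function?
- Why does PEBLS succeed on every such concept?
- Why does PEBLS succeed wherever Bayes does?

The three subsections are logically independent.

### 3.1 A LINEARLY SEPARABLE CONCEPT THAT BAYES MISSES

On the grid $\{1,2,3,4\}^2$, let $A$ be the set of points with $x+3y\le 7$, and let $B$ be its complement. The columns of $A$ have heights $2,1,1,1$, so $|A|=5$ and $|B|=11$. The point $(1,2)$ lies in $A$, but its scores are

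$$S_A=\frac{5}{16}\cdot\frac25\cdot\frac15=\frac1{40},\qquad S_B=\frac{11}{16}\cdot\frac2{11}\cdot\frac3{11}=\frac3{88}.$$

Since $S_A<S_B$, Bayes misclassifies this point even in the limit. This is a small instance of the failure that Rachlin et al. found for separators $y=ax$.

### 3.2 MVDM AND CONCEPTS BOUNDED BY A FUNCTION

**Theorem 1 (Rachlin et al., 1994)** *Let $f:\{1,\dots,N\}\to\{1,\dots,N\}$ be any function. Give the point $(x,y)$ of the $N\times N$ grid class $A$ if $y\le f(x)$, and class $B$ otherwise. Then PEBLS has 100% accuracy in the limit.*

**Proof:** Renaming the values of $x$ changes no distance, so we may number the columns so that $f(1)\ge\dots\ge f(N)$. The points of $A$ in row $y$ now form an initial segment of that row. Calling its length $g(y)$, we have

$$y\le f(x)\iff x\le g(y). \tag{2}$$

Let $(x',y')$ be a nearest neighbor of $(x,y)$. Since $P(A\mid x)=f(x)/N$ and $P(A\mid y)=g(y)/N$, equation (1) gives $f(x')=f(x)$ and $g(y')=g(y)$. Using (2) twice,

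$$y\le f(x)\iff y\le f(x')\iff x'\le g(y)\iff x'\le g(y')\iff y'\le f(x').$$

So the two points have the same class. □

```
        given          sorted      g(y)
y=4    B A B B        A B B B       1
y=3    B A B B        A B B B       1
y=2    A A B A        A A A B       3
y=1    A A A A        A A A A       4

f(x)   2 4 1 2        4 2 2 1
```

Figure 1: After sorting, $g$ describes the rows just as $f$ describes the columns.

The original proof also reads the conditional probabilities as row and column counts. It supposes that a point is misclassified, deduces a strict inequality between two row indices, and introduces two level sets of $f$. It then shows that one set contains the other, that they have the same size and hence coincide, and finally that some element belongs to only one of them. Sorting replaces all of these steps. The proof above never compares two sets, and needs neither a contradiction nor a case distinction.

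**Higher dimensions.** Rachlin et al. remark, without giving a statement, that Theorem 1 has a multidimensional analogue. Some restriction on the function is needed. On $\{1,2\}^3$, define $A$ by $z\le f(x,y)$, where $f(x,y)=2$ if $x=y$ and $f(x,y)=1$ otherwise. Then $P(A\mid x)=P(A\mid y)=3/4$ for all $x$ and $y$, so $(1,1,2)\in A$ and $(1,2,2)\in B$ are at distance zero.

The staircase in Figure 1 suggests a suitable hypothesis. Suppose that the domain is a finite product grid, and that the values of each feature can be ordered so that lowering a coordinate never takes a point out of $A$. This holds for every linearly separable concept. Then PEBLS is perfect in the limit, as the counting step of Rachlin et al. shows. The cross-sections of $A$ at two values $u,v$ of one feature are nested. If $P(A\mid u)=P(A\mid v)$, they have equal size and so coincide. Given (1), we can therefore change $p$ into $q$ one coordinate at a time without changing its class.

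### 3.3 MVDM SUCCEEDS WHENEVER BAYES DOES

The idea of the next proof is that of Rachlin et al., who wrote it out for two features and two classes. Stating it as a rescaling of scores makes it direct and covers any number of each.

**Theorem 2 (Rachlin et al., 1994)** *On any finite domain, if the simple Bayesian classifier has 100% accuracy in the limit, then so does PEBLS.*

**Proof:** Let $q$ be a nearest neighbor of $p$. By Bayes' rule, (1) says that $P(q_j\mid C)/P(q_j)=P(p_j\mid C)/P(p_j)$ for every feature $j$ and nonempty class $C$. Hence

$$S_C(q)=S_C(p)\prod_{j=1}^{n}\frac{P(q_j)}{P(p_j)}.$$

The product is positive and does not depend on $C$, so Bayes gives $p$ and $q$ the same label. Since Bayes is correct on both, they have the same class. □

## 4 CONCLUSION

PEBLS knows nothing about the order of its feature values, which makes its success on geometric concepts look surprising. That same property gives the short proof, because it lets us choose the order. With the columns sorted, a concept bounded by a function is a staircase, and moving to a row or column with the same count cannot change the class of a point. These arguments concern only learning in the limit and do not address rates of convergence.
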